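# Simulated Annealing with Time-dependent Energy Function without Sobolev Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of Löwe's explicit $L^2$-bound on the density of simulated annealing with a time-dependent energy. The trivial upper bound on the density, inserted into the spectral gap assumption, shows that a negative power of its norm satisfies a linear differential inequality. One integration gives a bound sharper than the original. When the hill height in the gap assumption does not exceed the bound on the energy, no waiting time is needed.

**Keywords:** Simulated annealing, spectral gap, inhomogeneous Markov processes

**Short title:** Annealing without Sobolev Inequalities

## 1 Introduction

Simulated annealing (SA), introduced by Kirkpatrick et al. (1983), searches for the minima of an energy $U$ on a finite set $X$. It runs a Metropolis dynamics while the inverse temperature $\beta_t$ slowly increases. Hajek (1988) determined the critical logarithmic rate of increase. Holley and Stroock (1988) used Sobolev inequalities to bound the density $f_t$ of the law of the process with respect to the current Gibbs measure $\pi_t$.

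Frigerio and Grillo (1993) allowed the energy to vary with time and showed that the process still follows $\pi_t$ asymptotically. Löwe (1996, Theorem 3.6) made this quantitative. He proved that, after a waiting time which does not depend on the state space,

$$\|f_t\|_{L^2(\pi_t)}\le 1+K^{1/(2\varepsilon)}$$

for every starting point, with explicit $K$ and $\varepsilon$. His proof derives an $L^p$ Sobolev inequality from the spectral gap and interpolates it to a Nash-type inequality. This leads to a differential inequality for $\|f_t-1\|^2$ containing the three powers $1+\varepsilon$, $1$ and $\frac12$, which a separate lemma solves by three substitutions.

Another classical approach applies the spectral gap directly to the derivative of $\|f_t\|^2$. For a fixed energy see Holley, Kusuoka and Stroock (1989) or Fournier and Tardif (2020). Eberle and Marinelli (2010) make related computations for general time-dependent measures. Our Lemma 3.2 is this standard computation. It leaves a differential inequality whose coefficients decay at different rates. To reach Löwe's theorem from it by Gronwall's lemma, one would still have to estimate the resulting integral, remove the dependence on the initial norm, and compare the outcome with $K$.

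Our purpose is to show that one further observation makes all these steps unnecessary. The norm of $f_t$ can be large only if $\beta_t$ is large, and then the cooling schedule leaves a correspondingly large surplus in the gap estimate (Lemma 3.1). It follows that $\|f_t\|^{-2\varepsilon}$ satisfies a linear inequality which, after a change of clock, has constant coefficients. We need no Sobolev inequality, no interpolation and no nonlinear comparison lemma.

Two of the ingredients are borrowed. The lower bound on $\min\pi_t$ in Lemma 3.1 is the one from which Holley and Stroock, and Löwe, obtain their Sobolev inequalities. Passing to a negative power is Bernoulli's substitution, which is familiar from Nash (1958) and is also the last of Löwe's three substitutions.

Section 2 fixes the model and the constants. Section 3 proves the density bound, deduces Löwe's theorem and his entrance time estimate, and discusses a misprint in his waiting time.

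## 2 The Model

Let $q$ be an irreducible transition matrix on a finite set $X$ with $|X|\ge2$, reversible with respect to a probability measure $\pi$. Put $\pi_*:=\min_y\pi(y)$. Given energies $U_t:X\to\mathbb R$, differentiable in $t$, and inverse temperatures $\beta_t\ge0$, define

$$\pi_t(y):=\frac{e^{-\beta_tU_t(y)}\pi(y)}{Z_t},\qquad [L_tg](y):=\sum_{w\in X}\big(g(w)-g(y)\big)\,q(y,w)\,e^{-\beta_t(U_t(w)-U_t(y))^+},$$

where $Z_t$ is the normalizing constant. We write $\langle\cdot\rangle_t$, $\mathrm{Var}_t$ and $\|\cdot\|_{2,t}$ for the mean, variance and $L^2$-norm under $\pi_t$. Primes denote time derivatives. The spectral gap $\lambda_t$ is the largest number such that

$$-\langle g\,L_tg\rangle_t\ge\lambda_t\,\mathrm{Var}_t(g)\qquad\text{for all }g:X\to\mathbb R. \tag{1}$$

Since $L_t+I$ is a stochastic matrix, $\lambda_t\le2$.

The SA process $Y_t$ is the Markov process with generators $L_t$. Thus its law $\mu_t(y):=P_x(Y_t=y)$ satisfies

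$$\sum_y g(y)\mu_t'(y)=\sum_y[L_tg](y)\,\mu_t(y)\qquad\text{for all }g:X\to\mathbb R. \tag{2}$$

We use the hypotheses of Löwe (1996). The energies are normalized by $\min_yU_t(y)=0$, and there are positive constants $M,C,\alpha,\gamma,m$ such that for all $t\geq 0$

$$0\le U_t\le M,\qquad |U_t'|\le\frac{C}{(1+t)^{\alpha}},\qquad \lambda_t\ge\gamma e^{-\beta_tm}. \tag{3}$$

Fix $\varepsilon\in(0,1)$ and $\eta\in(0,1]$ with $\eta<\alpha$. The cooling schedule is

$$\beta_t=\frac{\eta}{m+\varepsilon M}\log(1+t). \tag{4}$$

In terms of Löwe's Sobolev exponent $p>2$, we have $\varepsilon=(p-2)/p$. When writing the schedule he also uses the letter $\varepsilon$ for our $\varepsilon M$.

Put $A:=1/(\gamma\pi_*^{\varepsilon})$ and $R_t:=\max_y|U_t'(y)|$, and let $B$ be any constant with

$$\beta_t'M+\beta_tR_t\le\frac{B}{2(1+t)^{\eta}}\qquad\text{for all }t\ge0. \tag{5}$$

By (3) and $\log r\le r^{\alpha-\eta}/(\alpha-\eta)$, one may take $B=\frac{2\eta}{m+\varepsilon M}\big(M+\frac{C}{\alpha-\eta}\big)$. No finite $B$ exists for $\eta>1$, which is why $\eta\le1$ is assumed both here and by Löwe. His constant is

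$$K:=4^{\varepsilon}(1+2AB4^{\varepsilon})\left(1-\exp\left(-\frac{\varepsilon\,(4B+2/(A4^{\varepsilon}))}{1-\eta}\right)\right)^{-1}, \tag{6}$$

where the exponential is read as $0$ if $\eta=1$.

## 3 Convergence of the Algorithm via a Linear Inequality

Assume (3)–(5), fix any starting point $x$, and set

$$f_t:=\frac{\mu_t}{\pi_t},\qquad u(t):=\|f_t\|_{2,t}^2=\sum_y\frac{\mu_t(y)^2}{\pi_t(y)}.$$

Since $\langle f_t\rangle_t=1$, we have $u-1=\mathrm{Var}_t(f_t)\ge0$. The first lemma takes the place of the Sobolev inequality.

**Lemma 3.1** *For all $t\ge0$,*

$$\lambda_t\ge\frac{u(t)^{\varepsilon}}{A(1+t)^{\eta}}.$$

**Proof:** As $Z_t\le1$, we have $\pi_t\ge\pi_*e^{-\beta_tM}$, and therefore $\pi_*u\le e^{\beta_tM}$. By (3) and (4),

$$(1+t)^{\eta}\lambda_t\ge\gamma e^{\varepsilon\beta_tM}\ge\gamma(\pi_*u)^{\varepsilon}=u^\varepsilon/A.\qquad\square$$

**Lemma 3.2** *For all $t\ge0$,*

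$$u'\le-2\lambda_t(u-1)+\frac{B}{(1+t)^{\eta}}\,u.$$

**Proof:** Let $h_t:=(\beta_tU_t)'$. Then $-\pi_t'/\pi_t=h_t-\langle h_t\rangle_t$, so by (2)

$$u'=2\sum_yf_t(y)\mu_t'(y)-\sum_yf_t(y)^2\pi_t'(y)=2\langle f_t\,L_tf_t\rangle_t+\big\langle f_t^2\,(h_t-\langle h_t\rangle_t)\big\rangle_t.$$

Apply (1) to the first term. In the second, $2|h_t|\le B(1+t)^{-\eta}$ by (5). $\square$

We now combine the two lemmas, measuring time by $s(t):=\int_0^t(1+r)^{-\eta}\,dr$.

**Theorem 3.3** *Let $a\ge A$ and $b\ge B$, and put $D:=1+ab/2$ and $\kappa:=\varepsilon(b+2/a)$. Then for every starting point $x$ and all $t\ge0$,*

$$\|f_t\|_{2,t}^{-2\varepsilon}\ \ge\ e^{-\kappa s(t)}\,\pi(x)^{\varepsilon}+\big(1-e^{-\kappa s(t)}\big)\frac1D. \tag{7}$$

**Proof:** Put $z:=u^{-\varepsilon}$. Lemma 3.1 gives $\lambda_tz\ge s'/a$. Since $u\ge1$ and $\varepsilon<1$, we also have $1-1/u\ge1-z\ge0$. Hence, by Lemma 3.2,

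$$z'=-\varepsilon z\frac{u'}{u}\ \ge\ \varepsilon\Big[2\lambda_tz\Big(1-\frac1u\Big)-bs'z\Big]\ \ge\ \varepsilon s'\Big[\frac2a(1-z)-bz\Big]=\kappa s'\Big(\frac1D-z\Big). \tag{8}$$

So $e^{\kappa s}(z-1/D)$ is nondecreasing. As $\beta_0=0$, we have $z(0)=\pi(x)^\varepsilon$, and (7) follows. $\square$

Löwe's theorem is obtained by choosing $a$ and $b$ to match (6).

**Corollary 3.4** *For every starting point the following hold.*

*(a) If $\eta<1$, then $\|f_t\|_{2,t}\le\frac12K^{1/(2\varepsilon)}$ for all $t\ge2^{1/(1-\eta)}-1$.*

*(b) If $m\le M$, then $\|f_t\|_{2,t}\le K^{1/(2\varepsilon)}$ for all $t\ge0$.*

**Proof:** Take $a=4^\varepsilon A$ and $b=4B$. Then (6) reads $K=4^\varepsilon D/(1-e^{-\kappa/(1-\eta)})$.

(a) The condition on $t$ says that $s(t)\ge1/(1-\eta)$. The second term in (7) is then at least $4^\varepsilon/K$.

(b) The right side of (7) is a convex combination, so $u^\varepsilon\le\max(\pi_*^{-\varepsilon},D)$. Clearly $D\le K$, and it remains to compare $\pi_*^{-\varepsilon}$ with $K$. At $t=0$, conditions (3) and (5) give $\gamma\le2$ and $B\ge2\beta_0'M\ge2\eta/(1+\varepsilon)$. We use the elementary inequalities

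$$\frac1{1-e^{-r}}=\frac12+\frac12\coth\frac r2\ge\frac12+\frac1r\quad(r>0),\qquad 8^\varepsilon\ge\max(4\varepsilon,\,1+\varepsilon).$$

The second follows from $e^r\ge er$ and $e^r\ge1+r$. Together they yield

$$K\ \ge\ 16^\varepsilon A\Big(\frac{1-\eta}{2\varepsilon}+B\Big)\ \ge\ 2^\varepsilon A\big(2(1-\eta)+2\eta\big)\ \ge\ 2^\varepsilon A\gamma=\Big(\frac2{\pi_*}\Big)^{\varepsilon}.\qquad\square \tag{9}$$

**Remarks 3.5**

1. *The waiting time.* Theorem 3.6 of Löwe (1996) states $\|f_t\|_{2,t}\le1+K^{1/(2\varepsilon)}$ for $t\ge e^{1-\eta}-1$. Part (b) contains this statement whenever $m\le M$. That includes his choice of $m$ as the largest hill height, since no hill is higher than $M$.

   For arbitrary $m$, his Lemma 3.1 yields the constant $K$ only once $(1+t)^{1-\eta}\ge2$, which is the waiting time in part (a). The printed waiting time appears to be a misprint, and it can fail when $m$ is much larger than $M$. Take $|X|=100$, $q\equiv1/100$ and $U_t\equiv0$, with

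   $$M=\gamma=1,\quad m=1000,\quad \varepsilon=\tfrac12,\quad \eta=0.99,\quad B=0.002.$$

   Then $A=10$ and $1+K^{1/(2\varepsilon)}=1+2.16/(1-e^{-5.4})<4$. However, $u(t)=1+99e^{-2t}$, so $\|f_t\|_{2,t}>9$ at $t=e^{0.01}-1$.

2. *One-sided control of $U_t'$.* Löwe's condition (A1) is (5) with $\max_yU_t'(y)$ in place of $R_t$, although the constant he constructs from (3) satisfies (5) as we state it. Part (b) holds under the one-sided condition as well, and (9) is unaffected. To see this, put

   $$v:=u/Z_t=\sum_y\mu_t(y)^2e^{\beta_tU_t(y)}/\pi(y).$$

   Then $u\le v\le e^{\beta_tM}/\pi_*$, so Lemma 3.1 holds with $v$ in place of $u$. The computation of Lemma 3.2 now has no term $\langle h_t\rangle_t$ and gives $v'\le-2\lambda_t(v-1/Z_t)+\frac B2s'v$. Whenever $v^\varepsilon>K$, (9) and $\min U_t=0$ give $v>2/\pi_*\ge2/Z_t$, and so $v'\le s'v\,(B/2-v^\varepsilon/A)<0$. Since $v(0)^\varepsilon\le K$, we get $u^\varepsilon\le v^\varepsilon\le K$ for all $t$.

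3. *Convergence.* If $\eta<1$, the left side of (5) is $o((1+t)^{-\eta})$. Thus, for any $b>0$, inequality (8) holds with $a=A$ from some time on. Since $s(t)\to\infty$, this gives $\limsup u^\varepsilon\le1+Ab/2$. Hence $\|f_t-1\|_{2,t}\to0$.

Finally we recover the entrance time estimate of Löwe (1996, Theorem 3.8), with a smaller right-hand side.

**Theorem 3.6** *Let $x\in V\subset X$, and let $\tau_{V^c}$ be the first time at which $Y_t$ lies outside $V$. In either case of Corollary 3.4, and for the times $t$ given there,*

$$P_x(\tau_{V^c}>t)\le K^{1/(2\varepsilon)}\,\pi_t(V)^{1/2}.$$

**Proof:** By the Cauchy–Schwarz inequality,

$$P_x(\tau_{V^c}>t)\le\mu_t(V)=\langle f_t1_V\rangle_t\le\|f_t\|_{2,t}\,\pi_t(V)^{1/2}.\qquad\square$$
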